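\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Gap}{\mathrm{Gap}^{\pi}(\widehat{\pi})}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\pibase}{\pi^{\mathrm{base}}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof for Regularized Preference Optimization:\\
One Exponential Moment in Logit Space}
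\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2024provably} showed that the maximin objective behind Regularized
Preference Optimization (RPO) competes, at rate $N^{-1/2}$, with any policy
covered by $N$ offline preference comparisons. We give a self-contained proof
of about one page. It follows a single quantity, the log-likelihood ratio plus
a multiple of the mean squared logit error. This quantity has an exponential
moment at most one and is Lipschitz in the reward, so Markov's inequality and
completing a square give the result. No concentration theorem is imported, and
no distances between distributions are compared. The proof applies to every
reward range $[0,R]$ and all hyperparameters, and it gives the published
constants when $R\ge 1/3$. With a different tuning, it lowers the dependence on
$R$ from $e^{2R}$ to $e^{R/2}$. Separately, we show that the published
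constants remain valid down to $R_0\approx0.198$ and are false for every
$0<R<R_0$. In that range the short proof gives the bound within a factor of two.
\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a policy against a
reward inferred from finitely many comparisons. Where comparisons are scarce,
the policy can exploit errors in that reward. To control this
\emph{overoptimization}, \citet{liu2024provably} let an adversary choose the
reward and charge it the negative log-likelihood of its choice. Their main
theorem (Theorem~5.3 there) bounds the suboptimality of the resulting policy
for a general reward class, assuming coverage of the comparator only.

Their proof starts from a three-term decomposition of the suboptimality and an
imported concentration inequality in Hellinger distance. It extends that
inequality from a finite cover using two approximation estimates and a
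triangle inequality. It then passes from Hellinger distance to total
variation, and from total variation to reward differences. Yet the loss, the
objective and the coverage condition are all functions of reward differences,
or \emph{logits}, from the outset. This suggests a question:
\begin{center}
\emph{Can the guarantee be proved directly in terms of logits?}
\end{center}
It can. The identity $\cos^2+\sin^2=1$, applied to the square roots of two
Bradley--Terry laws, expresses the relevant exponential moment through the
difference of their logits. The rest takes a few lines.

\subsection{Our Contributions}

\paragraph{A short proof of a more general bound.}
Theorem~\ref{thm:main} holds for all comparators and hyperparameters on one
event. Substituting the published hyperparameters gives
Corollary~\ref{cor:published}. Appendix~\ref{app:main} contains the entire
argument, which uses nothing beyond calculus and Markov's inequality.

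\paragraph{The exact range of the published constants.}
Read literally, the published theorem fails in two corners: when $R<R_0$, and
when the covering number is one and the failure probability tends to one.
Proposition~\ref{prop:false} gives counterexamples.
Proposition~\ref{prop:window} recovers the published constants on the
remaining interval $R_0\le R<1/3$. The short proof uses neither proposition.

\subsection{Related Works}

\paragraph{Offline RLHF: pessimistic objectives.}
The algorithm and the theorem that we reprove belong to
\citet{liu2024provably}. We also keep their final step, which balances a
linear coverage term against a quadratic likelihood term. Comparing a
pessimistic value with the value under the true model is standard
\citep{jin2021pessimism,xie2021bellman}. The coverage coefficient is due to
\citet{zhan2023provable}, who analyze a confidence-set algorithm through total
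variation and the mean value theorem. \citet{cen2024value} study a closely
related objective with linear rewards. \citet{rashidinejad2024sail} replace
the KL term by a weighted entropy and obtain the same factor $(1+e^R)^2$ as
\citet{liu2024provably}.

\paragraph{Likelihood ratios: exponential moments.}
Applying Markov's inequality to the square root of a likelihood ratio is a
classical idea \citep{barron1991minimum,zhang2006entropy}. It also underlies
the concentration inequality that the original proof imports. The closest
result to our Lemma~\ref{lem:affinity} that we know is Lemma~II.9 of
\citet{brinda2018finite}, which bounds the Hellinger affinity in an
exponential family by $e^{-c\|\theta-\theta^\star\|^2}$. For Bernoulli laws we
prove the bound $1-c|\theta-\theta^\star|^2$ with the same $c$, a form that
can be averaged over random comparisons without loss.
Proposition~\ref{prop:window} exploits the familiar fact that a Chernoff bound
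leaves a prefactor to spare \citep{bahadur1960deviations,talagrand1995missing}.
None of these results is used as a black box.

\section{Preliminaries of RLHF}\label{sec:prelim}

We use the setting of \citet{liu2024provably}, with prompts $x\in\mathcal X$,
responses $a\in\mathcal A$, and a class $\cR$ of reward functions on
$\mathcal X\times\mathcal A$. All functions and policies are measurable.

\paragraph{Preference model.}
A reward $r$ gives the comparison $\xi=(x,a^1,a^0)$ the logit
$z_r(\xi)=r(x,a^1)-r(x,a^0)$. With $\sigma(z)=1/(1+e^{-z})$, the label
$y\in\{0,1\}$ has the Bradley--Terry law
\[
\PP_r(1\mid\xi)=\sigma(z_r(\xi)),\qquad \PP_r(0\mid\xi)=\sigma(-z_r(\xi)).
\]

\paragraph{Learning protocol.}
The data $\mathcal D=\{(\xi_i,y_i)\}_{i=1}^N$ are i.i.d., with $\xi_i\sim\mu$
and $y_i\sim\PP_{r^\star}(\cdot\mid\xi_i)$ for an unknown reward $r^\star$.
The empirical loss and the logit error of $r$ are
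\[
\cL(r)=-\frac1N\sum_{i=1}^N\log\PP_r(y_i\mid\xi_i),\qquad
\Delta(r)=\sqrt{\EE_\mu\big[(z_r-z_{r^\star})^2\big]}.
\]

\paragraph{Performance metric.}
Fix a prompt distribution $d_0$, a reference policy $\piref$ and a baseline
policy $\pibase$. Let $\Pi$ consist of the policies supported, at each prompt,
within the support of $\piref$. Write
\[
V_r(\pi)=\EE_{x\sim d_0,\,a^1\sim\pi(\cdot|x),\,a^0\sim\pibase(\cdot|x)}
\big[z_r(x,a^1,a^0)\big],\qquad
K(\pi)=\EE_{x\sim d_0}\big[\mathrm{KL}(\pi(\cdot|x)\,\|\,\piref(\cdot|x))\big].
\]
The baseline cancels in differences, so the expected true reward lost by using
$\widehat\pi$ in place of $\pi$ is
\[
\Gap=V_{r^\star}(\pi)-V_{r^\star}(\widehat\pi).
\]

\section{The Maximin Objective}

Given $\eta,\beta>0$, Algorithm~1 of \citet{liu2024provably} returns
\begin{equation}\label{eq:alg}
\widehat\pi\in\argmax_{\pi\in\Pi}\,\inf_{r\in\cR}\phi(\pi,r),\qquad
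\phi(\pi,r)=\eta V_r(\pi)-\eta\beta K(\pi)+\cL(r).
\end{equation}
Our bounds apply to every maximizer. The class $\cR$ need not be convex, and
the infimum need not be attained.

\section{Theoretical Analysis}

Section~\ref{sec:sample} states the guarantee. Section~\ref{sec:range}
determines the reward ranges for which the published constants are correct.

\subsection{Sample Complexity of the Maximin Objective}\label{sec:sample}

The two assumptions are those of the original theorem.

\begin{assumption}[Realizable and bounded rewards]\label{as:reward}
The class $\cR$ contains $r^\star$, and its members take values in $[0,R]$,
where $R>0$.
\end{assumption}

\begin{assumption}[Partial coverage; \citealp{zhan2023provable}]\label{as:cover}
The comparator $\pi\in\Pi$ admits a finite constant $C_\pi\ge0$ such that
\[
V_{r^\star}(\pi)-V_r(\pi)\le C_\pi\,\Delta(r)\qquad\text{for all }r\in\cR.
\]
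We take the least such constant, which \citet{liu2024provably} denote by
$C_{\mu_{\mathcal D}}(\cR;\pi,\pibase)$.
\end{assumption}

Fix $\delta\in(0,1)$ and put $\varepsilon=(6(1+e^R)N)^{-1}$. Let $\cN$ be the
$\varepsilon$-covering number of $\cR$ in $\|\cdot\|_\infty$, assumed finite,
and set
\[
\iota=\sqrt{\log(\cN/\delta)},\qquad
m=\min_{|z|\le R}\sigma'(z)=\frac{e^R}{(1+e^R)^2},\qquad
\rho=e^R(1+e^R)^2 .
\]

\begin{theorem}[Suboptimality of the maximin policy]\label{thm:main}
Under Assumption~\ref{as:reward}, with probability at least $1-\delta$, the
following holds for all $\eta,\beta>0$ and all $\pi$ satisfying
Assumption~\ref{as:cover}:
\[
\Gap\le\frac{\eta\,C_\pi^2}{m}+\frac{2\iota^2+1/4}{\eta N}+\beta K(\pi).
\]
\end{theorem}

\begin{corollary}[The bound of \citealp{liu2024provably}]\label{cor:published}
Suppose in addition that $\iota^2\ge1/2$, and choose
\begin{equation}\label{eq:tuning}
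\eta=\frac{\sqrt{24}\,\iota}{(1+e^R)^2\sqrt N},\qquad \beta=\frac1{\sqrt N}.
\end{equation}
With probability at least $1-\delta$, every $\pi$ satisfying
Assumption~\ref{as:cover} obeys
\begin{equation}\label{eq:published}
\Gap\le
\frac{\sqrt6\,(1+e^R)^2\,(\alpha\,C_\pi^2+1)\,\iota+4K(\pi)}{4\sqrt N}
\end{equation}
with $\alpha=8/\rho$. Here $\alpha<2$ for all $R>0$, and $\alpha<1$ for
$R\ge1/3$.
\end{corollary}

\begin{proof}[Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:published}]
See Appendix~\ref{app:main}.
\end{proof}

The published bound is \eqref{eq:published} with $\alpha=1$. The condition
$\iota^2\ge1/2$ holds whenever $\cN\ge2$ or $\delta\le e^{-1/2}$. It is weaker
than the condition $\delta<1/e$ in the uniform concentration lemma on which
the original proof relies.

\begin{remark}[Dependence on the reward range]
If $\iota^2\ge1/2$, taking $\eta=\iota\sqrt{3m/N}$ and $\beta=1/\sqrt N$ in
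Theorem~\ref{thm:main} gives
\[
\Gap\le\frac{2\sqrt3\cosh(R/2)\,(C_\pi^2+1)\,\iota+K(\pi)}{\sqrt N}.
\]
The prefactor grows like $e^{R/2}$, where the published one grows like
$e^{2R}$.
\end{remark}

\subsection{The Range of Validity of the Published Constants}\label{sec:range}

The quantity $\rho$ increases with $R$. Let $R_0\approx0.198$ be the point
where $\rho=6$.

\begin{proposition}[A finer constant for small rewards]\label{prop:window}
If $R\le1$, Corollary~\ref{cor:published} holds with $\alpha=6/\rho$.
Consequently it holds with $\alpha=1$ for every $R\ge R_0$.
\end{proposition}

\begin{proposition}[Neither restriction can be dropped]\label{prop:false}
In each case below, some instance satisfying Assumptions~\ref{as:reward}
and~\ref{as:cover}, with the tuning \eqref{eq:tuning}, violates
\eqref{eq:published} for $\alpha=1$ with probability greater than $\delta$:
\begin{enumerate}
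\item[(i)] $0<R<R_0$, $\cN=2$, and $\delta$ is sufficiently small;
\item[(ii)] $R>0$, $\cN=1$, and $\delta$ is sufficiently close to one.
\end{enumerate}
\end{proposition}

\begin{proof}[Proofs of Propositions~\ref{prop:window} and~\ref{prop:false}]
See Appendix~\ref{app:range}.
\end{proof}

\begin{remark}[Comparison with \citealp{liu2024provably}]
The failure in (i) reflects a lost factor of two. The original proof uses
$H^2\ge\mathrm{TV}^2$, where $H^2=\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$.
For two laws near a fair coin, however, $H^2\sim\mathrm{TV}^2/2$. The rate and
the qualitative conclusions of that paper are unaffected.
\end{remark}

\section{Conclusions}

The guarantee for the maximin objective follows from one exponential moment,
one Lipschitz estimate and one completed square. Keeping the error in logit
space removes the conversions between distances, together with the factors of
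$e^R$ that they cost. The argument uses only $K\ge0$ and no property of $\Pi$,
so it applies unchanged to other nonnegative regularizers and other policy
classes.

\begin{thebibliography}{99}

\bibitem[Bahadur and Ranga Rao(1960)]{bahadur1960deviations}
R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean.
\emph{Annals of Mathematical Statistics}, 31:1015--1027, 1960.

\bibitem[Barron and Cover(1991)]{barron1991minimum}
A.~R. Barron and T.~M. Cover.
Minimum complexity density estimation.
\emph{IEEE Transactions on Information Theory}, 37:1034--1054, 1991.

\bibitem[Brinda and Klusowski(2018)]{brinda2018finite}
W.~D. Brinda and J.~M. Klusowski.
Finite-sample risk bounds for maximum likelihood estimation with arbitrary
penalties. arXiv:1712.10087, 2018.

\bibitem[Cen et~al.(2024)]{cen2024value}
S.~Cen, J.~Mei, K.~Goshvadi, H.~Dai, T.~Yang, S.~Yang, D.~Schuurmans, Y.~Chi
and B.~Dai.
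Value-incentivized preference optimization: A unified approach to online and
offline RLHF. arXiv:2405.19320, 2024.

\bibitem[Jin et~al.(2021)]{jin2021pessimism}
Y.~Jin, Z.~Yang and Z.~Wang.
Is pessimism provably efficient for offline RL?
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Liu et~al.(2024)]{liu2024provably}
Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet and Z.~Wang.
Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an
adversarial regularizer.
In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2405.16436.

\bibitem[Rashidinejad and Tian(2024)]{rashidinejad2024sail}
P.~Rashidinejad and Y.~Tian.
Sail into the headwind: Alignment via robust rewards and dynamic labels
against reward hacking. arXiv:2412.09544, 2024.

\bibitem[Talagrand(1995)]{talagrand1995missing}
M.~Talagrand.
The missing factor in Hoeffding's inequalities.
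\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
31:689--702, 1995.

\bibitem[Xie et~al.(2021)]{xie2021bellman}
T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal.
Bellman-consistent pessimism for offline reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Zhan et~al.(2023)]{zhan2023provable}
W.~Zhan, M.~Uehara, N.~Kallus, J.~D. Lee and W.~Sun.
Provable offline preference-based reinforcement learning.
arXiv:2305.14816, 2023.

\bibitem[Zhang(2006)]{zhang2006entropy}
T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information
complexity density estimation.
\emph{Annals of Statistics}, 34:2180--2210, 2006.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for the Sample Complexity Bound}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:published}}

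\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any function $r$ with values in $[0,R]$, define
\[
G(r)=\cL(r^\star)-\cL(r)+\frac m4\,\Delta(r)^2 .
\]

\paragraph{Step 1: one reward.}
By independence and Lemma~\ref{lem:affinity} below,
\begin{equation}\label{eq:moment}
\EE\,e^{\frac N2(\cL(r^\star)-\cL(r))}
=\Big(\EE_{\xi\sim\mu}\sum_{y}\sqrt{\PP_{r^\star}(y|\xi)\,\PP_r(y|\xi)}\Big)^{N}
\le\Big(1-\frac m8\Delta(r)^2\Big)^N\le e^{-Nm\Delta(r)^2/8}.
\end{equation}
Thus $\EE\,e^{NG(r)/2}\le1$, and Markov's inequality gives
$\PP(G(r)>2\iota^2/N)\le e^{-\iota^2}=\delta/\cN$.

\paragraph{Step 2: all rewards.}
Changing $r$ by at most $\varepsilon$ changes each logit by at most
$2\varepsilon$. The function $\log\sigma$ is $1$-Lipschitz, and $t\mapsto t^2$
is $4R$-Lipschitz on $[-2R,2R]$. Since $1/m=2+2\cosh R\ge4+R^2\ge4R$, the
value of $G$ changes by at most
\begin{equation}\label{eq:lip}
2\varepsilon\,(1+mR)\le3\varepsilon\le\frac1{4N}.
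\end{equation}
Apply Step~1 to the $\cN$ centers of an $\varepsilon$-cover, clipped to
$[0,R]$ if necessary. By a union bound, with probability at least $1-\delta$,
\[
G(r)\le\tau:=\frac{2\iota^2+1/4}{N}\qquad\text{for all }r\in\cR .
\]

\paragraph{Step 3: the policy.}
On this event, coverage and completing the square give, for all $r\in\cR$,
\[
\eta\big(V_{r^\star}(\pi)-V_r(\pi)\big)+\cL(r^\star)-\cL(r)
\le\eta C_\pi\Delta(r)-\frac m4\Delta(r)^2+\tau
\le\frac{\eta^2C_\pi^2}{m}+\tau .
\]
We may assume $K(\pi)<\infty$. The left side is then
$\phi(\pi,r^\star)-\phi(\pi,r)$, so \eqref{eq:alg} and $r^\star\in\cR$ yield
\[
\phi(\pi,r^\star)-\frac{\eta^2C_\pi^2}{m}-\tau
\le\inf_{r\in\cR}\phi(\pi,r)
\le\inf_{r\in\cR}\phi(\widehat\pi,r)
\le\phi(\widehat\pi,r^\star).
\]
Since $K(\widehat\pi)\ge0$, we have
$\phi(\pi,r^\star)-\phi(\widehat\pi,r^\star)\ge\eta\,\Gap-\eta\beta K(\pi)$.
Dividing by $\eta$ proves the theorem.
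\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:published}]
We have $2\iota^2+1/4\le3\iota^2$, and \eqref{eq:tuning} reads
$\eta^2=24m\iota^2/(\rho N)$. Hence
\[
\Gap\le\frac{3\iota^2}{\eta N}\Big(\frac8\rho\,C_\pi^2+1\Big)
+\frac{K(\pi)}{\sqrt N},
\qquad\text{where}\quad
\frac{3\iota^2}{\eta N}=\frac{\sqrt6\,(1+e^R)^2\,\iota}{4\sqrt N}.
\]
Finally, $\rho>4$ for $R>0$, and $\rho=8.009\ldots$ at $R=1/3$.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}[Affinity in terms of logits]\label{lem:affinity}
For $z,w\in[-R,R]$,
\[
B:=\sqrt{\sigma(z)\sigma(w)}+\sqrt{\sigma(-z)\sigma(-w)}\le1-\frac m8(z-w)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:affinity}]
The vector
$u_z=\big(\sqrt{\sigma(z)},\sqrt{\sigma(-z)}\big)
=\sigma'(z)^{1/4}\,(e^{z/4},e^{-z/4})$
has length one, and $B=\langle u_z,u_w\rangle$. Using $|\sinh t|\ge|t|$,
\[
2(1-B)\ge1-B^2=\det(u_z,u_w)^2
=4\sqrt{\sigma'(z)\sigma'(w)}\,\sinh^2\frac{z-w}4\ge\frac m4(z-w)^2 .\qedhere
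\]
\end{proof}

\section{Proofs for the Range of Validity of the Constants}\label{app:range}

\subsection{Proof of Proposition~\ref{prop:window}}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Fix $r$ with values in $[0,R]$, and put
\[
S=N\big(\cL(r^\star)-\cL(r)\big),\qquad v=Nm\Delta(r)^2,\qquad
X=S+\frac v3-3\iota^2+\frac14 .
\]
It suffices to show that $\PP(X>0)\le e^{-\iota^2}$. Indeed, Steps~2 and~3
then apply with $m/3$ in place of $m/4$ and $\tau=3\iota^2/N$, because the
left side of \eqref{eq:lip} becomes $2\varepsilon(1+4mR/3)\le3\varepsilon$.
The term $\eta C_\pi^2/m$ becomes $3\eta C_\pi^2/(4m)$, which gives
$\alpha=6/\rho$.

\paragraph{The case $v\le3$.}
By \eqref{eq:moment} and $\iota^2\ge1/2$,
\[
\PP(X>0)\le\EE\,e^{X/2}\le e^{v/24+1/8-3\iota^2/2}\le e^{-\iota^2}.
\]

\paragraph{The case $v>3$.}
For a fixed comparison $\xi$, write $p_y=\PP_{r^\star}(y|\xi)$,
$q_y=\PP_r(y|\xi)$, $\ell_y=\log(q_y/p_y)$ and
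$h=\ell_1-\ell_0=z_r(\xi)-z_{r^\star}(\xi)$. Put $w_y=p_ye^{\lambda\ell_y}$
and $g(\lambda)=w_0+w_1$, so that $\EE\,e^{\lambda S}=(\EE_\mu g(\lambda))^N$
for all complex $\lambda$. For $\lambda\in[0,1]$, the weighted AM--GM
inequality gives $g(\lambda)\le1$, and
$w_0w_1=(p_0p_1)^{1-\lambda}(q_0q_1)^\lambda\ge m$. By Cauchy--Schwarz,
\[
g''(\lambda)=w_0\ell_0^2+w_1\ell_1^2\ge\frac{w_0w_1}{w_0+w_1}\,h^2\ge mh^2 .
\]
As $g(0)=g(1)=1$, it follows that $g(1/3)\le1-mh^2/9$. Also $|h|\le2R\le2$, so
$1-\cos h\ge h^2/2-h^4/24\ge h^2/3$. With $w_y$ evaluated at $\lambda=1/3$,
\[
|g(1/3+\mathrm i)|=\sqrt{g(1/3)^2-2w_0w_1(1-\cos h)}
\le g(1/3)-\frac{mh^2}3\le1-\frac{4mh^2}9 .
\]
Therefore $\EE\,e^{S/3}\le e^{-v/9}$ and
$|\EE\,e^{(1/3+\mathrm i)S}|\le e^{-4v/9}$.

For $t\ge0$ we have $(1-\cos t)/5\le\min\{t,2\}/5\le1-e^{-t/3}$, since the
last function is concave, increasing, and larger than $2/5$ at $t=2$. Hence
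$\mathbf 1\{t>0\}\le e^{t/3}(4+\cos t)/5$ for every real $t$. Taking
expectations at $t=X$,
\[
\PP(X>0)\le e^{1/12-\iota^2}\,\frac{4+e^{-v/3}}5\le e^{-\iota^2},
\]
because $e^{1/12}(4+e^{-1})/5<0.96$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Both examples have two prompts $x_0,x_1$ and two responses $0,1$. The
distribution $d_0$ is concentrated at $x_0$, the distribution $\mu$ is
concentrated at $(x_1,1,0)$, and $\pibase$ always answers $0$. A policy enters
\eqref{eq:alg} only through its probability $t$ of answering $1$ at $x_0$.

\paragraph{Part (i).}
Let $\piref$ answer $1$ with probability $1/4$ and let $\pi$ always answer
$1$, so that $K(\pi)=\log4$. Fix a large $\iota$, and put
$\delta=2e^{-\iota^2}$, $C=\sqrt{\rho/3}$ and $h=\iota\sqrt{18/(mN)}$. Take
$\cR=\{r^\star,r'\}$, where both rewards vanish on response $0$ and
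\[
r^\star(x_0,1)=Ch,\quad r^\star(x_1,1)=R,\qquad
r'(x_0,1)=0,\quad r'(x_1,1)=R-h .
\]
For large $N$ these rewards lie in $[0,R]$ and $h>2\varepsilon$, so $\cN=2$.
Moreover $C_\pi=C$ and $N\eta Ch=12\iota^2$.

Let $D=N(\cL(r')-\cL(r^\star))$. Up to an additive constant, $N$ times the
objective in \eqref{eq:alg} is
\[
\min\{12\iota^2t,\,D\}
-N\eta\beta\,\mathrm{KL}\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(1/4)\big).
\]
This is strictly decreasing for $t>\max\{1/4,\,D/(12\iota^2)\}$. Its maximizer
$\widehat t$ therefore satisfies
\[
N\eta\,\Gap=12\iota^2(1-\widehat t\,)\ge\min\{9\iota^2,\,12\iota^2-D\}.
\]
On the other hand, $N\eta$ times the right side of \eqref{eq:published}, with
$\alpha=1$, is at most $(\rho+3)\iota^2+2\iota$. Since $\rho<6$, we can fix
$c\in(\rho+3,9)$, independently of $\iota$. For large $\iota$, the bound then
fails whenever $D<(12-c)\iota^2$.

A Taylor expansion of the loss at the logit $R$ gives
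\[
D=h\sum_{i=1}^N\big(y_i-\sigma(R)\big)+\frac{Nmh^2}2+O(Nh^3).
\]
Each $y_i$ has variance $m$. By the central limit theorem, as $N\to\infty$ the
law of $D$ tends to the normal law with mean $9\iota^2$ and variance
$18\iota^2$. Writing $\Phi$ for the standard normal distribution function,
\[
\lim_{N\to\infty}\PP\big(D<(12-c)\iota^2\big)
=\Phi\Big(-\frac{(c-3)\iota}{\sqrt{18}}\Big)
=\exp\Big(-\frac{(c-3)^2}{36}\,\iota^2+o(\iota^2)\Big).
\]
Since $0<c-3<6$, this exceeds $2e^{-\iota^2}=\delta$ for all large $\iota$.
For each such $\iota$, a sufficiently large $N$ gives the instance.

\paragraph{Part (ii).}
Take $N=1$, let $\pi=\piref$ be uniform, and put
$\gamma=\min\{\varepsilon,R\}/2$. Let $\cR=\{r^\star,r_+,r_-\}$, where all
three rewards equal $R/2$ on response $0$. Their logits at $(x_0,x_1)$ are
$(\gamma,0)$ for $r^\star$ and $(-\gamma,\pm\gamma)$ for $r_\pm$. Then
$\cN=1$, $C_\pi=1$, $K(\pi)=0$ and $\beta=1$.

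Whichever label is observed, one of $r_\pm$ has strictly smaller loss than the
other two rewards. As $\delta\to1$ we have $\eta\to0$, so eventually that
reward attains the infimum in \eqref{eq:alg} for every policy. Then
$\widehat t=\sigma(-\gamma)$, and $\Gap=\gamma\,(1/2-\sigma(-\gamma))>0$ with
probability one. This value does not depend on $\delta$, while the right side
of \eqref{eq:published} tends to zero.
\end{proof}

\end{document}
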